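# The Price of Small Eigenvalues in Regularized Nonconvex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many matrix-vector products a trust-region problem requires at high accuracy, including the leading constant. If the Hessian of the Lagrangian has $m$ small normalized eigenvalues $\mu_1,\dots,\mu_m$ and condition number $\kappa$ on the remaining ones, the best attainable error $\epsilon$ after $t$ products obeys $\epsilon\prod_i(\mu_i+\epsilon)\approx e^{-4t/\sqrt\kappa}$. Our method attains this rate without knowing the $\mu_i$, covers the hard case, and extends to cubic regularization. It pays half as much for each small eigenvalue as the Lanczos and conjugate gradient methods do. The matching lower bound holds for all adaptive randomized algorithms.

## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric and possibly indefinite, let $b\in\mathbb R^d$, and put $f(x)=\frac12x^TAx+b^Tx$. We study the trust-region and cubic-regularized problems

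$$
\min_{\|x\|\le R}f(x)\qquad\text{and}\qquad\min_x\ f(x)+\frac\rho3\|x\|^3 \tag{1}
$$

when $A$ is available only through products $v\mapsto Av$. A solution $s_\star$ of either problem satisfies $Hs_\star=-b$, where $H=A+\lambda_\star I\succeq0$ and $\lambda_\star\ge0$ is the optimal multiplier.

Carmon and Duchi [4, 5] showed that minimizing over the Krylov subspace $\mathcal K_t(A,b)$ converges linearly, at a rate set by the condition number of $H$. One eigenvalue of $H$ near zero ruins this rate, and such an eigenvalue is present in and near the "hard case." One of their remedies is a *joint Krylov subspace*, generated by $b$ and a random vector. They note that it doubles the cost on easy instances. They also conjecture that randomization restores linear convergence, with the second eigenvalue taking the place of the first.

We ask what this replacement ought to cost. *How many products must an algorithm spend to remove an eigenvalue from the condition number? Is the doubling a defect of the joint subspace, or a property of the problem?*

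Fix $m\ge0$, $\kappa>1$ and $0\le\mu_1\le\dots\le\mu_m\le1/\kappa$. Let $\mathcal I(\kappa,\mu)$ consist of the instances with $d>m$, $L:=\|H\|>0$, and

$$
\lambda_i(H)\ge\mu_iL\quad(i\le m),\qquad\lambda_{m+1}(H)\ge L/\kappa .
$$

We assume nothing about the spacing of the small eigenvalues or the alignment of $b$ with their eigenvectors. The error $\mathrm{err}(x)$ of a feasible point is its optimality gap divided by $LR^2$. Let

$$
\gamma=2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\approx\frac4{\sqrt\kappa}.
$$

We prove that, as $\epsilon\to0$ with $\log d=o(\log\frac1\epsilon)$, the worst-case number of products needed to solve the trust-region problem to error $\epsilon$ is $(1+o(1))T(\epsilon)$, where

$$
T(\epsilon)=\frac1\gamma\left[\log\frac1\epsilon+\sum_{i=1}^m\log\frac1{\mu_i+\epsilon}\right]. \tag{2}
$$

For $m=1$, the doubling is therefore unavoidable when $\mu_1\le\epsilon$, and it fades continuously as $\mu_1$ grows. In the intermediate range neither kind of Krylov subspace is optimal. For separated $\mu_i\gg\epsilon$, the worst-case costs are as follows.

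| Method | $\gamma\times$ number of products, to leading order |
|---|---|
| Krylov subspace solution (including conjugate gradients) | $\log\frac1\epsilon+2\sum_i\log\frac1{\mu_i}$ |
| Joint Krylov subspace with $m$ random vectors | $(m+1)\log\frac1\epsilon$ |
| Optimal (this paper) | $\log\frac1\epsilon+\sum_i\log\frac1{\mu_i}$ |

**Related work.** The Lanczos method for the trust-region problem is due to Gould et al. [11]. Linear rates in terms of the full condition number appear in [4, 12, 21]. For linear systems, the upper bound in the first row of the table is classical [2]. So is the deflation of small eigenvalues [17], and Kahl and Rittich [13] showed that deflation tolerates inexact eigenvectors. This tolerance is the intuition behind our saving. Chen et al. [6] analyze randomly augmented block conjugate gradients in the presence of *large* outlying eigenvalues. Amsel et al. [1, §2.4] ask more broadly how outliers affect the complexity of linear systems.

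Lower bounds for randomized linear system solvers were proved in [3, 9, 19]. Dereziński, Epperly and Meyer [9] obtain $\Omega(\sqrt\kappa\log\frac1\epsilon)$ with an explicit constant, as well as an additive term counting large outliers. We use the Wishart conditioning argument of Braverman et al. [3], whose rectangular form also appears in [20].

Our results go beyond this work in three ways.

1. We identify the optimal dependence on the number and the sizes of the small eigenvalues, with its leading constant.
2. One method attains it on convex, nonconvex and hard-case instances. The method needs no knowledge of $\mu$ or $\lambda_\star$ and does not perturb the problem.
3. Our lower bound charges for every small eigenvalue, although the algorithm is asked for just one vector and need not compute eigenvectors or certify its answer.

The results concern high accuracy: $m$ and $\kappa$ are fixed, arithmetic is exact, and only products with $A$ are counted.

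**Paper organization.** Section 2 presents the method, proves its guarantee and compares it with Krylov subspace solutions. Section 3 treats cubic regularization. Section 4 states the lower bounds, which we prove in the supplement.

**Notation.** Eigenvalues $\lambda_i(\cdot)$ are listed in increasing order, and $\|x\|_M^2=x^TMx$. For a matrix $X$, the space $\mathcal K_n(A,X)$ is spanned by the columns of $X,AX,\dots,A^{n-1}X$. We use one symbol for a subspace and for an orthonormal basis matrix of it. Throughout, $k=m+1$. The letters $c,C$ denote positive constants that depend only on $m$ and $\kappa$ and may change from line to line.

## 2 The trust-region problem

The multiplier satisfies $\lambda_\star(R-\|s_\star\|)=0$, so

$$
f(x)-f(s_\star)=\tfrac12\|x-s_\star\|_H^2+\tfrac{\lambda_\star}2\left(R^2-\|x\|^2\right). \tag{3}
$$

Our method takes $m$, $\kappa$, a failure probability $\delta\in(0,1)$ and a budget of $t$ products. It works in phases of length $\ell=\lceil\sqrt{t/\log(2d/\delta)}\rceil$.

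**Step 1.** Draw a standard Gaussian $\Omega\in\mathbb R^{d\times k}$. Compute the Ritz values $\theta_1\le\theta_2\le\dots\le\theta_{\max}$ of $A$ in $\mathcal K_n(A,\Omega)$, where $n=\lceil C\sqrt\ell\log(2d\ell/\delta)\rceil$. Let the columns of $Y$ be the first $m$ Ritz vectors, and set

$$
\omega=\theta_k-\frac{\theta_{\max}-\theta_1}{2\kappa},\qquad\Pi=I-YY^T,\qquad B=\Pi\,[\,b,\ AY\,].
$$

Let $W$ be the compression of $A$ to the range of $\Pi$. We write points as $x=Yy+w$ with $w=\Pi x$.

**Step 2.** Set $V_0=\mathcal K_{2\ell}(W,B)$ and compute $WV_0$.

**Step 3.** In phase $j=0,1,\dots$, define a symmetric matrix $N_j$ and a model $f_j$ by

$$
w^TN_jw=\min_{v\in V_j}\|w-v\|^2_{W-\omega I},\qquad f_j(x)=f(x)-\tfrac12w^TN_jw .
$$

Let $x_j=Yy_j+w_j$ minimize $f_j$ over $\|x\|\le R$, and set

$$
V_{j+1}=V_j+\mathrm{span}\{w_j\}+\mathcal K_\ell(W,N_jw_j).
$$

When the budget allows no further phase, return the best $x_j$.

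We will see that $\widetilde W=W-\omega I\succeq0$ with high probability, so that $f_j\le f$. The model is computable, because

$$
W-N_j=\omega I+\widetilde WV_j(V_j^T\widetilde WV_j)^{\dagger}V_j^T\widetilde W
$$

involves only products already taken. Minimizing $f_j$ thus uses no products, and a phase costs at most $\ell+1$ of them.

### 2.1 Main result

**Theorem 1.** *Let $t\ge C\log(2d/\delta)$. On every instance in $\mathcal I(\kappa,\mu)$, with probability at least $1-\delta$, the method returns a feasible point whose error $\epsilon$ satisfies*

$$
\epsilon\prod_{i=1}^m(\mu_i+\epsilon)\le\exp\left\{-\gamma t+C\sqrt{t\log(2d/\delta)}\right\}. \tag{4}
$$

The left side increases with $\epsilon$. Hence $(1+o(1))T(\epsilon)$ products suffice for a target error $\epsilon$ whenever $\log(2d/\delta)=o(\log\frac1\epsilon)$. While the error is larger than all the $\mu_i$, the bound decays at rate $\gamma/(m+1)$. The rate improves each time the error passes one of them, and it ends at the full rate $\gamma$.

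### 2.2 Proof sketch

Eliminating $w$ leaves a quadratic form $D$ in the $k$ variables $(1,y)$, whose eigenvalues are at least $0,\mu_1,\dots,\mu_m$. The elimination involves $k$ linear systems with condition number about $\kappa$, and a $k\times k$ matrix $\Sigma_j$ records how accurately $V_j$ solves them. A block method would shrink $\Sigma_j$ in all directions equally. Our method spends each phase on one direction.

Since $x_j$ minimizes a lower model, it selects a direction in which $\Sigma_j$ is not yet small compared with $D+\epsilon I$. The phase shrinks $\Sigma_j$ in that direction at the full Chebyshev rate. A suitable determinant therefore falls by about $e^{-\gamma}$ per product, and it cannot fall much below $\det(D+\epsilon I)$.

The model is of Gauss–Radau type [10], and querying at the minimizer of a lower model goes back to Kelley [14]. The determinant argument resembles the analysis of optimistic bandit algorithms [7].

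### 2.3 Building blocks

We use three standard facts (cf. [16, 18]), proved in Section A.

**Lemma 1** (Chebyshev polynomials). *For $0<\alpha<1$ and $n\ge0$ there is a polynomial $p$ of degree $n$ with $p(0)=1$, $p\ge1$ on $(-\infty,0]$, and $|p|\le2\big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\big)^n$ on $[\alpha,1]$.*

**Lemma 2** (Gaussian blocks). *Let $U$ be a fixed subspace of dimension $r\le k$, and let $\Omega\in\mathbb R^{d\times r}$ be standard Gaussian. With probability at least $1-\delta$, every $u\in U$ is the orthogonal projection onto $U$ of a unique $v(u)\in\mathrm{range}\,\Omega$, and $\|v(u)\|\le C(d/\delta)^2\|u\|$.*

**Lemma 3** (Ritz values). *Let $\Delta=\lambda_d(A)-\lambda_1(A)$. With probability at least $1-\delta$, Step 1 gives $\theta_i\le\lambda_i(A)+\Delta/(k\ell)$ for $i\le k$, and $\theta_{\max}\ge\lambda_d(A)-\Delta/(k\ell)$.*

### 2.4 Proof of Theorem 1

Rescale so that $L=R=1$. Then $\Delta\le1$ and $\|B\|\le2$. The assumption on $t$ lets us take $\ell\ge4\kappa$. We work on the event of Lemma 3 and write $\widehat W=W+\lambda_\star I$ and $\zeta=e^{-\gamma\ell/2}$.

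**Eliminating $w$.** For a unit vector $u\perp Y$, Ky Fan's principle gives $u^TAu+\sum_{i\le m}\theta_i\ge\sum_{i\le k}\lambda_i(A)$. Hence $W\succeq(\theta_k-\Delta/\ell)I$. Since $\Delta/2\le\theta_{\max}-\theta_1\le\Delta$ and $\theta_k+\lambda_\star\ge1/\kappa$, we obtain $W\succeq\omega I$ and $\omega+\lambda_\star\ge1/(2\kappa)$. Consequently,

$$
\left(\tfrac1\kappa-\tfrac1\ell\right)I\preceq\widehat W\preceq I,\qquad0\preceq N_j\preceq\widetilde W\preceq\left(1-\tfrac1{2\kappa}\right)\widehat W. \tag{5}
$$

Apply Lemma 1 with $\alpha=1/\kappa-1/\ell$ and degree $\ell$, so that $|p|\le C\zeta$ on $[\alpha,1]$. The polynomial $q(z)=(1-p(z))/z$ has degree $\ell-1$ and satisfies

$$
\|\widehat W^{-1}-q(\widehat W)\|\le C\zeta,\qquad\|\widehat W^{-2}-q(\widehat W)^2\|\le C\zeta. \tag{6}
$$

For $\xi=(\xi_0,y)\in\mathbb R^k$, let $\bar w(\xi)=-\widehat W^{-1}B\xi$. Krylov subspaces are shift invariant, so (6) gives

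$$
\mathrm{dist}(\bar w(\xi),V_0)+\mathrm{dist}(\widehat W^{-1}\bar w(\xi),V_0)\le C\zeta\|\xi\|. \tag{7}
$$

We have $\Pi H(Yy+w-\xi_0s_\star)=\widehat Ww+B\xi$. Completing the square in $w$ yields

$$
\|Yy+w-\xi_0s_\star\|_H^2=\xi^TD\xi+\|w-\bar w(\xi)\|_{\widehat W}^2 \tag{8}
$$

for a matrix $0\preceq D\preceq2I$.

The lower right $m\times m$ block of $D$ satisfies $y^TD_{yy}y=\|Yy+\bar w(0,y)\|_H^2$, and $\|Yy+\bar w(0,y)\|\ge\|y\|$. The Courant–Fischer theorem gives $\lambda_i(D_{yy})\ge\lambda_i(H)\ge\mu_i$. By interlacing,

$$
\det(D+\epsilon I)\ge\epsilon\prod_{i=1}^m(\mu_i+\epsilon). \tag{9}
$$

**Progress in one phase.** Define $\Sigma_j$ by $\xi^T\Sigma_j\xi=\mathrm{dist}(\bar w(\xi),V_j)^2$. Fix a phase $j$ and abbreviate

$$
x=x_j,\quad w=w_j,\quad\xi=(1,y_j),\quad\bar w=\bar w(\xi),\quad\sigma^2=\xi^T\Sigma_j\xi,\quad e^2=w^TN_jw .
$$

Since $f_j(x)\le f_j(s_\star)\le f(s_\star)$, identity (3) gives

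$$
2\,\mathrm{err}(x)=\|x-s_\star\|_H^2+\lambda_\star(1-\|x\|^2)\le e^2. \tag{10}
$$

By (8), both $\xi^TD\xi$ and $\|w-\bar w\|^2_{\widehat W}$ are at most $e^2$. The number $e$ is the distance from $w$ to $V_j$ in the seminorm of $\widetilde W$. The triangle inequality and (5) therefore give $e\le\sigma+(1-\frac1{2\kappa})^{1/2}e$. Together with (7), this shows

$$
e\le4\kappa\sigma\le C\zeta\|\xi\|. \tag{11}
$$

Let $\lambda$ be the multiplier of the model problem, and let $g=N_jw$. By (5), $\|g\|\le e\le\|x\|$. Stationarity for the model reads $(A+\lambda I)x+b=g$, or equivalently

$$
H(x-s_\star)=g+(\lambda_\star-\lambda)x. \tag{12}
$$

Thus $|\lambda-\lambda_\star|\,\|x\|\le2e$. If $\|x\|<1$, then $\lambda=0$, and (10) gives $\lambda_\star=\lambda_\star(1-\|x\|^2)+\lambda_\star\|x\|^2\le3e$. In either case $|\lambda-\lambda_\star|\le3e$. Moreover $\|\xi\|^2\le2$, and the error of the returned point satisfies $\epsilon\le e^2/2$. We record

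$$
|\lambda-\lambda_\star|\,\|\xi\|\le Ce,\qquad\epsilon\|\xi\|^2\le Ce^2,\qquad\epsilon\le1. \tag{13}
$$

Applying $\widehat W^{-1}\Pi$ to (12) gives

$$
\bar w=w-\widehat W^{-1}g-(\lambda_\star-\lambda)\widehat W^{-1}w .
$$

The first term lies in $V_{j+1}$. By (6), the second is within $C\zeta e$ of $V_{j+1}$. Since $\|w-\bar w\|\le Ce$, the bounds (7) and (11) place $\widehat W^{-1}w$ within $C\zeta\|\xi\|$ of $V_0$. By (13), the third term is then also within $C\zeta e$ of $V_{j+1}$. Using $e\le4\kappa\sigma$, we conclude that

$$
\xi^T\Sigma_{j+1}\xi\le C\zeta^2\sigma^2,\qquad\xi^T(D+\epsilon I)\xi\le C\sigma^2. \tag{14}
$$

**The determinant.** We may assume $\epsilon>0$. Set $M_j=\Sigma_j+\zeta^2(D+\epsilon I)\succ0$. The subspaces are nested, so $M_{j+1}\preceq M_j$. By (14), $\xi^TM_{j+1}\xi\le C\zeta^2\xi^TM_j\xi$. All eigenvalues of $M_j^{-1/2}M_{j+1}M_j^{-1/2}$ are therefore at most $1$, and one is at most $C\zeta^2$. Hence

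$$
\det M_{j+1}\le C\zeta^2\det M_j .
$$

Suppose that $J$ phases are completed. We have $M_0\preceq C\zeta^2I$ by (7), and $M_J\succeq\zeta^2(D+\epsilon I)$. It follows that

$$
\det(D+\epsilon I)\le C^{J+1}e^{-\gamma J\ell}.
$$

Put $t_0=\sqrt{t\log(2d/\delta)}$. Steps 1 and 2 use at most $Ct_0$ products, so $1\le J\le t_0$ and $J\ell\ge t-Ct_0$. Combining these bounds with (9) proves (4). ∎

### 2.5 Comparison with Krylov subspace solutions

The next proposition, proved in Section A, supports the first two rows of the table.

**Proposition 2.** *Let $\Omega\in\mathbb R^{d\times m}$ be standard Gaussian and let $n\ge1$.*

*(i) On every instance in $\mathcal I(\kappa,\mu)$, with probability at least $1-\delta$, the solution in $\mathcal K_n(A,[b,\Omega])$ has error at most $C(d/\delta)^4e^{-\gamma n}$.*

*(ii) On some instance in $\mathcal I(\kappa,\mu)$, that error is at least $ce^{-\gamma n}/n$ with probability at least $0.9$.*

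*(iii) Suppose $\mu_1>0$ and $\mu_{i+1}\ge2\mu_i$ for $i<m$. On some instance in $\mathcal I(\kappa,\mu)$, the solution in $\mathcal K_n(A,b)$ has error at least*

$$
c\min\Big\{\mu_1,\ n^{-4m-1}e^{-\gamma n}\prod_i\mu_i^{-2}\Big\}.
$$

Part (i) is the usual block Lanczos argument. With $m=1$ it confirms the conjecture of [4] when the smallest eigenvalue is simple. If the $\mu_i$ are separated and all of order $\sqrt\epsilon$, both Krylov methods need about $(m+1)\gamma^{-1}\log\frac1\epsilon$ products in the worst case. Our method needs about $(\frac m2+1)\gamma^{-1}\log\frac1\epsilon$.

## 3 The cubic-regularized problem

For the second problem in (1), assume $s_\star\ne0$ and put $R=\|s_\star\|$, so that $\lambda_\star=\rho R$. The class $\mathcal I(\kappa,\mu)$ and the error are defined as before. In Step 3 we now minimize $f_j(x)+\frac\rho3\|x\|^3$, which requires no knowledge of $R$.

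**Corollary 3.** *Theorem 1 holds for cubic regularization, with $\epsilon$ denoting $\min\{\mathrm{err}(x),\lambda_\star/L,1\}$ for the returned point $x$.*

Thus (4) gives the same count of products for every target error below $\min\{\lambda_\star/L,1\}$.

*Proof.* Rescale so that $L=R=1$ and $\rho=\lambda_\star$. The cubic gap identity [5, Eq. (9)] replaces (10) by

$$
2\,\mathrm{err}(x)=\|x-s_\star\|_H^2+\tfrac\rho3(1-\|x\|)^2(1+2\|x\|)\le e^2 .
$$

Equations (11) and (12) hold with $\lambda=\rho\|x\|$, so again $|\lambda-\lambda_\star|\,\|x\|\le2e$. It remains to verify (13).

If $\|x\|\ge1/2$, then $\|\xi\|\le3\|x\|$, which gives the first bound. Otherwise $e\le1/2$, and the display gives $|\lambda-\lambda_\star|\le\rho\le12e^2\le6e$. The second bound is immediate when $\|x\|\le2$. When $\|x\|>2$, the display gives $\rho\|x\|^2\le3e^2$, and we use $\epsilon\le\rho$. The rest of the proof is unchanged. ∎

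## 4 Lower bounds

An algorithm now receives $b$, the regularization parameter and all parameters of the class. It makes adaptive, possibly randomized products with $A$ and may return any feasible point.

**Theorem 4.** *Fix $m$, $\kappa$ and $\eta\in(0,1)$. For all sufficiently small $\epsilon$ and every $\mu$, there is a distribution on trust-region instances in $\mathcal I(\kappa,\mu)$, of dimension at most $m+\lceil\log^2\frac1\epsilon\rceil$, with the following property. Every algorithm that makes at most $(1-\eta)T(\epsilon)$ products achieves error at most $\epsilon$ with probability at most $\eta$.*

Theorems 1 and 4 together establish (2). The instances in Theorem 4 are convex with interior solutions, so the law also governs positive definite linear systems. For one small eigenvalue, the same cost is forced by nonconvex instances close to the hard case.

**Theorem 5.** *Let $m=1$, and fix $\kappa$, $\eta\in(0,1)$ and $\lambda>0$. For all sufficiently small $\epsilon$, every $\mu_1\le\epsilon^\eta$ and either problem in (1), there is a distribution on $\mathcal I(\kappa,\mu)$ with the following properties. Its instances have dimension $1+\lceil\log^2\frac1\epsilon\rceil$, $L\le1$ and $\lambda_1(A)=-\lambda+o(1)$. Every algorithm that makes at most $(1-\eta)T(\epsilon)$ products achieves error at most $\epsilon$ with probability at most $\frac12+\eta$.*

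Take $\mu_1=0$ and compare with Proposition 2(i). Among methods whose guarantee depends only on the second eigenvalue, the joint Krylov subspace of [4] is optimal, including its factor of two. What the algorithm must discover in Theorem 5 is a single bit: the sign of the component of $b$ along the lowest eigenvector. We do not prove an analogue of Theorem 5 for $m\ge2$.

Both proofs hide a $k\times k$ Schur complement behind a Wishart matrix. Each product reduces the determinant of the algorithm's residual Gram matrix by a factor of at most about $e^{\gamma}$. The main difficulty is that a good answer needs a small residual in only one direction. We show that this direction cannot be found without first reducing the residual to the levels $\mu_m+\epsilon,\dots,\mu_1+\epsilon$ in $m$ other directions.

## References

[1] N. Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.

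[2] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48, 1986.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[4] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. *NeurIPS*, 2018.

[5] Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. arXiv:2003.04546, 2020.

[6] T. Chen, C. Huber, E. Lin, and H. Zaid. Preconditioning without a preconditioner using randomized block Krylov subspace methods. arXiv:2501.18717, 2025.

[7] V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

[8] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

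[9] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[10] G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton, 2010.

[11] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint. Solving the trust-region subproblem using the Lanczos method. *SIAM J. Optim.*, 9, 1999.

[12] Z. Jia and F. Wang. The convergence of the generalized Lanczos trust-region method for the trust-region subproblem. arXiv:1908.02094, 2019.

[13] K. Kahl and H. Rittich. The deflated conjugate gradient method: convergence, perturbation and accuracy. *Linear Algebra Appl.*, 515, 2017.

[14] J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 8, 1960.

[15] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[16] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.

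[17] R. A. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. *SIAM J. Numer. Anal.*, 24, 1987.

[18] Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. *SIAM J. Numer. Anal.*, 17, 1980.

[19] M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386, 2018.

[20] H. Zhang et al. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

[21] L.-H. Zhang, C. Shen, and R.-C. Li. On the generalized Lanczos trust-region method. *SIAM J. Optim.*, 27, 2017.

# Supplementary material

## A Proofs from Section 2

**Proof of Lemma 1.** Take $p(z)=T_n\big(\frac{1+\alpha-2z}{1-\alpha}\big)/T_n\big(\frac{1+\alpha}{1-\alpha}\big)$, where $T_n$ is the Chebyshev polynomial of the first kind. ∎

**Proof of Lemma 2.** Take $v(u)=\Omega(U^T\Omega)^{-1}U^Tu$. By Markov's inequality, $\|\Omega\|^2\le2kd/\delta$ except with probability $\delta/2$. The distance from each column of $U^T\Omega$ to the span of the others is the absolute value of a standard normal variable. Hence $\|(U^T\Omega)^{-1}\|\le C/\delta$ except with probability $\delta/2$. ∎

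**Proof of Lemma 3.** The case $\Delta=0$ is trivial, so scale to $\Delta=1$. Apply Lemma 2, with failure probability $\delta/2$, to the span of the first $k$ eigenvectors $u_1,\dots,u_k$. Take $p$ of degree $n-1$ from Lemma 1, with $\alpha=1/(2k\ell)$.

Fix $i\le k$ and put $A'=A-\lambda_i(A)I$. For $u\in\mathrm{span}\{u_1,\dots,u_i\}$, the vector $z=p(A')v(u)$ satisfies $\|z\|\ge\|u\|$. By the choice of $n$,

$$
z^TA'z\le\alpha\|z\|^2+\|v(u)\|^2\max_{[\alpha,1]}p^2\le2\alpha\|z\|^2 .
$$

These vectors form an $i$-dimensional subspace of $\mathcal K_n(A,\Omega)$, so $\theta_i\le\lambda_i(A)+2\alpha$. The same argument for $-A$ bounds $\theta_{\max}$. ∎

**Proof of Proposition 2.** For (i), scale to $L=R=1$. By Lemma 2, choose $v\in\mathrm{range}\,\Omega$ so that $s_\star-v$ is orthogonal to the first $m$ eigenvectors. Take $p$ of degree $n-1$ from Lemma 1, with $\alpha=1/\kappa$. Then $x=s_\star-p(H)(s_\star-v)$ lies in the joint subspace, and $\|x-s_\star\|\le C(d/\delta)^2e^{-\gamma n/2}$. Replacing $x$ by a nearest point of the subspace with norm $\|s_\star\|$ at most doubles this distance. Now apply (3).

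For the other parts, we specify $H$ and $s_\star$, choose any $\lambda_\star\ge0$, and set $A=H-\lambda_\star I$, $b=-Hs_\star$ and $R=\|s_\star\|$. Let $z_0,\dots,z_n$ be the zeros of the Chebyshev polynomial of degree $n+1$ for $[1/\kappa,1]$, and let $\|p\|_\infty$ be the maximum of $|p|$ on that interval. If $\deg p\le n$, discrete orthogonality and the extremal growth of Chebyshev polynomials give

$$
\frac1{n+1}\sum_jp(z_j)^2\ge\frac{\|p\|_\infty^2}{2n+1},\qquad\max_{[0,1/\kappa]}|p|\le e^{\gamma n/2}\|p\|_\infty. \tag{15}
$$

For (ii), let $H$ have eigenvalues $z_j$, each with multiplicity $100k(n+1)$. Let $s_\star$ have a component $s_j$ of squared norm $1/(n+1)$ in each eigenspace. For $x$ in the joint subspace, the $j$th component of $s_\star-x$ is $p(z_j)s_j$ plus a combination of the projected columns of $\Omega$, where $p(0)=1$ and $\deg p\le n$. Those columns span a uniformly random $m$-dimensional subspace of the eigenspace. By Markov's inequality and a union bound, with probability at least $0.9$ every $s_j$ has squared distance at least $\|s_j\|^2/2$ from the corresponding subspace. The claim follows from (3) and (15).

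For (iii), let $H=\mathrm{diag}(\mu_1,\dots,\mu_m,z_0,\dots,z_n)$. Let the first $m$ entries of $s_\star$ equal $1$ and the others equal $(n+1)^{-1/2}$. A feasible $x\in\mathcal K_n(A,b)$ has $s_\star-x=p(H)s_\star$ with $p(0)=1$ and $\deg p\le n$. Hence

$$
2k\,\mathrm{err}(x)\ge\sum_i\mu_ip(\mu_i)^2+\frac{\|p\|_\infty^2}{2n+1}.
$$

If $\mathrm{err}(x)<c\mu_1$ with $c$ small, then $|p(\mu_i)|\le2^{-m}/m$ for all $i$. Since $|\mu_i-\mu_j|\ge\mu_j/2$ for $i\ne j$, the divided difference of $p$ satisfies

$$
|p[0,\mu_1,\dots,\mu_m]|\ge\frac{1-2^{m-1}\sum_i|p(\mu_i)|}{\prod_i\mu_i}\ge\frac1{2\prod_i\mu_i}.
$$

This divided difference equals $p^{(m)}(z)/m!$ for some $z\in[0,1/\kappa]$. By (15) and Markov's polynomial inequality, its modulus is at most $Cn^{2m}e^{\gamma n/2}\|p\|_\infty$. The resulting lower bound on $\|p\|_\infty$ proves the claim. ∎

## B Proof of lower bounds

Symbols introduced in this section are local to it, and constants may also depend on $\eta$ and $\lambda$. Put

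$$
\Lambda=\log(1/\epsilon),\qquad N=\lceil\Lambda^2\rceil,\qquad K=\exp(\Lambda^{1/4}).
$$

As $\epsilon\to0$, $K$ exceeds every fixed power of $N$, while $\log K=o(\Lambda)$. We say that an event holds *typically* if its probability is $1-o(1)$, uniformly in $\mu$ and in the algorithm. Our random instances typically have the properties stated in the theorems, so conditioning on those properties changes probabilities by $o(1)$.

We may assume that every $\mu_i\le e^{-\sqrt\Lambda}$. In Theorem 5 this is automatic. In Theorem 4, deleting the larger $\mu_i$ shrinks the class and changes $T(\epsilon)$ by $O(\sqrt\Lambda)$, which is absorbed by halving $\eta$.

### B.1 The construction

Choose $\gamma<\gamma'<\gamma''<\gamma/(1-\eta)$ and let $n=\lceil e^{\gamma'}N\rceil$. For a standard Gaussian $X\in\mathbb R^{N\times n}$, set

$$
W=aXX^T,\qquad a=\frac1{n(1+e^{-\gamma/2})^2},\qquad B=\frac1N[e_1,\dots,e_k].
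$$

The singular values of $X$ lie in $[\sqrt n-\sqrt N-u,\sqrt n+\sqrt N+u]$ except with probability $2e^{-u^2/2}$ [8, Theorem II.13]. Hence, typically,

$$
(1/\kappa+c)I\preceq W\preceq(1-c)I. \tag{16}
$$

Let $G_0\succeq0$ be a $k\times k$ matrix determined by a random parameter $\Gamma$, with $\|G_0\|=o(1)$ typically. Let $E$ be uniform on the symmetric matrices $0\preceq E\preceq\epsilon I$. Take $\Gamma,E,W$ independent and put $G=G_0+E$. Define $\Phi$, $b$ and $Q$ by

$$
\Phi=G+B^TW^{-1}B,\qquad\begin{pmatrix}\Phi&B^T\\B&W\end{pmatrix}=\begin{pmatrix}\Phi_{00}&b^T\\b&Q\end{pmatrix},
$$

where $\Phi_{00}$ is a scalar. For $x=(y,w)\in\mathbb R^m\times\mathbb R^N$ and $\xi=(1,y)$,

$$
x^TQx+2b^Tx+\Phi_{00}=\xi^TG\xi+\|w+W^{-1}B\xi\|_W^2. \tag{17}
$$

Under (16), $Q$ is congruent to $\mathrm{diag}(G_{yy},W)$ through a matrix $I+o(1)$. Their ordered eigenvalues therefore agree up to factors $1+o(1)$.

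The matrix $A$ will be $Q$ minus a known multiple of the identity. We fix the algorithm's random seed and reveal $\Phi$ to it. Each product with $A$ can then be simulated by one product with $W$. We append the $w$ part of the output as a final query. After orthonormalizing and padding, there are exactly $t$ orthonormal queries, with $1\le t\le(1-\eta)T(\epsilon)+1=o(N)$.

Let $V_s$ be the span of the first $s$ queries, and define

$$
B_s=B-WV_s(V_s^TWV_s)^{-1}V_s^TB,\qquad\Sigma_s=B_s^TB_s,\qquad Z_s=B_s^TW^{-1}B_s .
$$

Then

$$
\xi^TZ_s\xi=\min_{v\in V_s}\|v+W^{-1}B\xi\|_W^2,
$$

so $Z_{s+1}\preceq Z_s$. The first $s$ queries and responses determine both $\Sigma_s$ and $Z_0-Z_s=B^TV_s(V_s^TWV_s)^{-1}V_s^TB$.

### B.2 What the products reveal

Write $\mathcal W_p(r)$ for the law of $aXX^T$ when $X$ is a standard Gaussian $p\times r$ matrix and $r\ge p$. We use two classical facts about $S\sim\mathcal W_p(r)$ [15, Theorems 3.2.10 and 3.2.11].

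- For a fixed unit vector $v$, we have $Sv/(v^TSv)=v+z$, where $z$ is a standard Gaussian vector in $v^\perp$ divided by the square root of an independent $\chi^2_r$ variable. The Schur complement of $S$ on $v^\perp$ has law $\mathcal W_{p-1}(r-1)$ and is independent of $Sv$.
- For a fixed $p\times k$ matrix $U$ of rank $k$, the matrix $(U^TS^{-1}U)^{-1}$ is Wishart with $r-p+k$ degrees of freedom and scale $a(U^TU)^{-1}$.

**Lemma 4.** *Run the algorithm with an arbitrary fixed matrix in place of $\Phi$.*

*(a) Except with probability $Cte^{-cN}$, we have $\det\Sigma_{s+1}\ge e^{-\gamma''}\det\Sigma_s$ for all $s<t$.*

*(b) Given the first $s$ responses, $Z_s$ has density*

$$
\varphi_s(Z)\propto(\det Z)^{-(n-N+2k+1)/2}\exp\{-\mathrm{tr}(\Sigma_sZ^{-1})/(2a)\},\qquad Z\succ0 .
$$

*Proof.* Let $S_s=W-WV_s(V_s^TWV_s)^{-1}V_s^TW$, viewed on $V_s^\perp$. Given the past, observing $Wv$ is equivalent to observing $S_sv$. By induction and the first fact, $S_s$ has conditional law $\mathcal W_{N-s}(n-s)$.

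The columns of $B_s$ lie in $V_s^\perp$. The next query $v$ gives $B_{s+1}=B_s-(v+z)v^TB_s$, with $z$ as in the first fact. Choose an orthonormal basis $o_1,\dots,o_k$ of the range of $B_s$ such that $o_2,\dots,o_k\perp v$, and let $\alpha=v^To_1$. The update fixes $o_2,\dots,o_k$ and sends $o_1$ to $o_1-\alpha v-\alpha z$. Let $z'$ be the component of $z$ orthogonal to $o_2,\dots,o_k$. Then

$$
\frac{\det\Sigma_{s+1}}{\det\Sigma_s}=1-\alpha^2+\alpha^2\|z'\|^2-2\alpha(o_1-\alpha v)^Tz .
$$

This ratio is almost surely positive, so $B_s$ keeps rank $k$. The variable $\|z'\|^2$ is a ratio of independent $\chi^2_{N-s-k}$ and $\chi^2_{n-s}$ variables. For any fixed $u>0$, Gaussian concentration gives $\|z'\|^2\ge e^{-\gamma'}-u$ and $|(o_1-\alpha v)^Tz|\le u$, except with probability $Ce^{-cN}$. The determinant ratio is then at least $e^{-\gamma'}-3u$. Taking $u$ small proves (a).

Part (b) follows from $Z_s=B_s^TS_s^{-1}B_s$ and the second fact. ∎

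The actual matrix $\Phi$ depends on $W$, and the noise $E$ lets us control this dependence. Let $\mathcal F_s$ be generated by $\Phi$, $E$ and the first $s$ responses. The matrix

$$
\Psi_s=\Phi-E-(Z_0-Z_s)=G_0+Z_s
$$

is $\mathcal F_s$-measurable.

**Lemma 5.** *With the actual $\Phi$, the inequalities of Lemma 4(a) hold typically. The conditional law of $\Gamma$ given $\mathcal F_s$ is its prior law reweighted by $\varphi_s(\Psi_s-G_0)$. This formula also holds at stopping times.*

*Proof.* The density $\psi$ of $E$ is at most $C\epsilon^{-k^2}$. The triple $(\Gamma,\Phi,W)$ has density $\psi(\Phi-G_0-Z_0)$ relative to the product of the prior, Lebesgue measure and the Wishart law. Typically $\|\Phi\|\le1$. Integrating Lemma 4(a) over this ball bounds the remaining failure probability by $C\epsilon^{-k^2}te^{-cN}=o(1)$.

Under the product measure, Lemma 4(b) applies for each $\Gamma$ and $\Phi$. With these and the responses fixed, passing from $Z_s$ to $E$ is a reflection followed by a translation. The joint density of $\Gamma$, $\Phi$, the responses and $E$ is therefore $\psi(E)\varphi_s(\Psi_s-G_0)$, relative to the product of the prior on $\Gamma$ and a measure on the other variables. Bayes' rule gives the claim. For a stopping time, split according to its value. ∎

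We record two consequences. First, (16) and Lemma 5 show that typically, for all $s$,

$$
\Sigma_s\preceq Z_s\preceq\kappa\Sigma_s,\qquad\Sigma_{s+1}\succeq c\Sigma_s,\qquad\det Z_t\ge N^{-2k}e^{-\gamma''t}. \tag{18}
$$

The middle bound holds because $\Sigma_{s+1}\preceq\kappa\Sigma_s$ and the determinant ratio is bounded below.

Second, the likelihood is insensitive to changes that are small relative to $\Sigma_s$:

$$
\varphi_s(Z-S)=(1+o(1))\varphi_s(Z)\quad\text{if }Z\succeq\Sigma_s\text{ and }0\preceq S\preceq N^{-2}\Sigma_s. \tag{19}
$$

Indeed, after congruence by $\Sigma_s^{-1/2}$, the function $\log\varphi_s$ is $CN$-Lipschitz on $\{Z\succeq I/2\}$.

### B.3 Proof of Theorem 4

**The instance.** Let $\nu_j=K(\mu_{m+1-j}+\epsilon)$, so that $\nu_1\ge\dots\ge\nu_m\ge K\epsilon$, and let $M=\mathrm{diag}(\nu_1,\dots,\nu_m)$. Take a standard Gaussian $\Gamma\in\mathbb R^{k\times m}$ and set

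$$
G_0=\Gamma M\Gamma^T,\qquad A=Q,\qquad R=N .
$$

Typically $\|\Gamma\|\le N^{1/4}$, and the matrix $\Gamma_y$ of its last $m$ rows has smallest singular value at least $N^{-1/4}$. Then $\lambda_i(G_{yy})\ge N^{-1/2}K(\mu_i+\epsilon)$. It follows that $0\prec Q\preceq I$, that $\lambda_i(Q)\ge\mu_i$ for $i\le m$, and that $\lambda_{m+1}(Q)\ge1/\kappa$.

The matrix $\Gamma^T$ has a null vector $(1,y^\circ)$ with $\|y^\circ\|\le\sqrt N$. The minimum of (17) is thus at most $2N\epsilon$. At the minimizer, $\|\Gamma_y^T(y-y^\circ)\|^2\le2N/K$, so $y=y^\circ+o(1)$ and $w=o(1)$. This point is interior. Hence $\lambda_\star=0$, and the instance belongs to $\mathcal I(\kappa,\mu)$.

Suppose the output $(y,w)$ has error at most $\epsilon$. Then (17) is at most $4N^2\epsilon$ there. Since $w\in V_t$, the vector $\xi=(1,y)$ satisfies

$$
\xi^TZ_t\xi\le4N^2\epsilon,\qquad\|\Gamma^T\xi\|^2\le4N^2/K. \tag{20}
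$$

**The directions explored by the algorithm.** We build subspaces $\{0\}=F_0\subset F_1\subset\dots\subset F_m\subset\mathbb R^k$, writing $P_j$ for the projector onto $F_j^\perp$. Let $\tau_j$ be the first $s\le t$ at which

$$
\Sigma_s\succeq K\nu_jP_{j-1} \tag{21}
$$

fails. At that time, choose $h_j$ with $\|P_{j-1}h_j\|=1$ and $h_j^T\Sigma_{\tau_j}h_j<K\nu_j$. If (21) never fails, set $\tau_j=t$ and take any unit vector $h_j\perp F_{j-1}$. These choices are made measurably from $\Sigma_{\tau_j}$ and $F_{j-1}$. Let $F_j=F_{j-1}+\mathrm{span}\{h_j\}$.

Condition (21) weakens as $j$ grows, so the $\tau_j$ are nondecreasing stopping times. It holds at $s=0$, since $\Sigma_0=N^{-2}I$. Applying (21) at time $\tau_j-1$ and then (18), we find that typically

$$
\Sigma_{\tau_j}\succeq cK\nu_jP_{j-1}. \tag{22}
$$

The next lemma says that the algorithm cannot steer these directions toward the null vector of $G_0$.

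**Lemma 6.** *Let $d_j=\det(F_j^TG_0F_j)$ and $d_0=1$. Typically, $d_j\ge d_{j-1}\nu_j/N$ for all $1\le j\le m$.*

*Proof.* We use induction on $j$. Write $F=F_{j-1}$, $P=P_{j-1}$, $\tau=\tau_j$ and $J=\Gamma^TF$. Let $\mathcal H$ be generated by $\mathcal F_\tau$, $J$ and $\Gamma MJ=G_0F$. Let $P'$ be the projector onto the orthogonal complement of the range of $MJ$.

For fixed $F$, let $\pi$ be the Gaussian prior conditioned on $J$ and $\Gamma MJ$. Under $\pi$,

$$
\Gamma=\bar\Gamma+P\widetilde\Gamma P',
$$

where $\bar\Gamma=\Gamma-P\Gamma P'$ is determined by the conditioning and $\widetilde\Gamma$ is standard Gaussian. By Lemma 5, the true law of $\Gamma$ given $\mathcal H$ is $\pi$ reweighted by $\varphi_\tau(\Psi_\tau-G_0)$. We first show that this weight is nearly constant.

Write $G_0=\bar G+S$, where $\bar G=G_0F(F^TG_0F)^{-1}F^TG_0$ is $\mathcal H$-measurable, $S\succeq0$ and $SF=0$. Consider the $\mathcal H$-measurable event on which (22) holds and

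$$
d_{j-1}\ge N^{1-j}\nu_1\cdots\nu_{j-1},\qquad\|\bar\Gamma\|\le N/2,\qquad\Psi_\tau-\bar G\succeq\Sigma_\tau .
$$

This event is typical. The three conditions follow from the induction hypothesis, from $\|\bar\Gamma\|\le2\|\Gamma\|$, and from $\Psi_\tau-\bar G=Z_\tau+S$, respectively. We work on this event.

For a unit vector $h\perp F$, the number $d_{j-1}h^TSh$ is the determinant of a $j$-dimensional compression of $G_0$. It is therefore at most $\|\Gamma\|^{2j}\nu_1\cdots\nu_j$. Whenever $\|\Gamma\|\le N$, it follows that

$$
S\preceq N^{3j}\nu_jP\preceq N^{-2}\Sigma_\tau .
$$

By (19), the weight is constant up to a factor $1+o(1)$ on $\{\|\Gamma\|\le N\}$. This set has $\pi$-probability $1-o(1)$. So for every set $\mathcal B$,

$$
\Pr(\Gamma\in\mathcal B,\ \|\Gamma\|\le N\mid\mathcal H)\le2\pi(\mathcal B). \tag{23}
$$

Now take $h=Ph_j$. The ratio $d_j/d_{j-1}=h^TSh$ is the squared distance from $M^{1/2}\Gamma^Th$ to the range of $M^{1/2}J$. Under $\pi$, the random part of this vector is $M^{1/2}P'g$, with $g$ standard Gaussian. It is orthogonal to that range, because $P'MJ=0$. Thus

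$$
d_j/d_{j-1}=\|v+M^{1/2}P'g\|^2
$$

for a fixed vector $v$. The range of $P'$ has codimension at most $j-1$, so the covariance $M^{1/2}P'M^{1/2}$ has an eigenvalue at least $\nu_j$. Bounding the Gaussian density in that eigendirection gives $\pi(d_j/d_{j-1}<\nu_j/N)\le N^{-1/2}$. Since $\|\Gamma\|\le N$ typically, (23) completes the induction. ∎

**Conclusion.** Assume all the typical events above, and suppose that (20) holds. We have $d_m=\det(\Gamma^TF_m)^2\prod_j\nu_j$, so Lemma 6 gives $|\det(\Gamma^TF_m)|\ge N^{-m/2}$. As $\|\Gamma\|\le N^{1/4}$, we obtain $\|\Gamma^Tv\|\ge N^{-m}\|v\|$ for all $v\in F_m$. In particular,

$$
N^{-m}\|\xi-P_m\xi\|\le\|\Gamma^T\xi\|+N\|P_m\xi\| .
$$

Together with $\|\xi\|\ge1$ and (20), this forces $\|P_m\xi\|\ge N^{-m-2}$. Hence $h_k=\xi/\|P_m\xi\|$ satisfies $h_k^TZ_th_k\le K\epsilon$.

Since $\|P_{j-1}h_k\|\ge1$, the vector $h_k$ shows that (21) fails at time $t$ for every $j\le m$. Each $h_j$ was therefore chosen at a failure, and

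$$
h_j^TZ_th_j\le h_j^TZ_{\tau_j}h_j\le\kappa K\nu_j .
$$

Our normalizations give $|\det[h_1,\dots,h_k]|=1$. By (18) and Hadamard's inequality,

$$
N^{-2k}e^{-\gamma''t}\le\det Z_t\le\prod_{j=1}^kh_j^TZ_th_j\le\kappa^mK^{2m+1}\,\epsilon\prod_{i=1}^m(\mu_i+\epsilon).
$$

Taking logarithms gives $\gamma''t\ge\gamma T(\epsilon)-o(\Lambda)$. This contradicts $t\le(1-\eta)T(\epsilon)+1$, because $(1-\eta)\gamma''<\gamma$ and $\gamma T(\epsilon)\ge\Lambda$. The algorithm thus succeeds with probability $o(1)$. ∎

### B.4 Proof of Theorem 5

**The instance.** Here $k=2$. Let the hidden parameter be a uniform sign $\sigma$, and set

$$
\nu=K(\mu_1+\epsilon),\qquad G_0=\nu\begin{pmatrix}1&-\sigma\\-\sigma&1\end{pmatrix},\qquad A=Q-\lambda I .
$$

Take $R=1$ for the trust-region problem and $\rho=\lambda$ for cubic regularization.

Under (16), $\lambda_1(Q)=(1+o(1))\nu$, with eigenvector $(1,0)+o(1)$. By (17), $-Q^{-1}b=(\sigma,0)+o(1)$. Therefore, uniformly for $|\beta|\le\nu/2$,

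$$
x(\beta):=-(Q+\beta I)^{-1}b=\frac\nu{\nu+\beta}(\sigma,0)+o(1).
$$

By continuity, some $\beta=o(\nu)$ satisfies $\|x(\beta)\|=1$, or $\rho\|x(\beta)\|=\lambda+\beta$ in the cubic case. The optimality conditions then hold with

$$
\lambda_\star=\lambda+\beta,\qquad H=Q+\beta I\succeq\tfrac\nu2I,\qquad s_\star=(\sigma,0)+o(1).
$$

The instance thus has the stated properties. An output with error at most $\epsilon$ satisfies $\|x-s_\star\|_H^2\le3\epsilon$. Since $\frac\nu2I\preceq H\preceq I$, this implies

$$
\xi=(1,\sigma)+o(1),\qquad\|(W+\beta I)w+B\xi\|^2\le3\epsilon. \tag{24}
$$

**Accounting for the shift.** Let $Z_s^\alpha$ be defined like $Z_s$, with $W+\alpha I$ in place of $W$. Under (16) and for $|\alpha|\le\nu$, the form $\xi^TZ_s^\alpha\xi$ is within constant factors of $\mathrm{dist}((W+\alpha I)^{-1}B\xi,V_s)^2$. Hence, for two such shifts,

$$
Z_s^\alpha\preceq C\left(Z_s^{\alpha'}+|\alpha-\alpha'|^2I\right). \tag{25}
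$$

For fixed $\Phi$ and $\alpha$, we may regard the algorithm as querying $W+\alpha I$. The Wishart density is proportional to $(\det W)^{(n-N-1)/2}e^{-\mathrm{tr}W/(2a)}$. On (16), the shift changes it by a factor of at most $e^{CN^2\nu}\le2$. So the probability that (16) holds and Lemma 4(a) fails for $W+\alpha I$ is at most $Cte^{-cN}$.

Take a union bound over the multiples $\alpha$ of $\epsilon$ in $[-\nu,\nu]$, and integrate over $\Phi$ as in Lemma 5. Typically, all these shifts satisfy

$$
\det Z_t^\alpha\ge N^{-4}e^{-\gamma''t}. \tag{26}
$$

**The sign is still hidden.** Define $\tau_1$, the unit vector $h_1$ and the projector $P_1$ as in Section B.3, with $\nu_1=\nu$. By (18) and (22), typically $\Psi_{\tau_1}\succeq\Sigma_{\tau_1}$, and both possible values of $G_0$ are at most $N^{-2}\Sigma_{\tau_1}$. Lemma 5 and (19) then give each sign conditional probability $\frac12+o(1)$ at time $\tau_1$.

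The squared distances of $(1,1)$ and $(1,-1)$ from the line through $h_1$ sum to $2$. Thus $\|P_1(1,\sigma)\|\ge1$ with probability at least $\frac12-o(1)$.

Suppose that this event and the typical events hold, and that the algorithm succeeds. By (24), $|\det[h_1,\xi]|\ge1/2$ and $\xi^TZ_t^\beta\xi\le C\epsilon$. By (25), $\xi^TZ_t\xi\le C(\epsilon+\nu^2)<K\nu$. So (21) does fail, and $h_1^TZ_th_1\le\kappa K\nu$.

Let $\alpha$ be a multiple of $\epsilon$ nearest to $\beta$. Applying (25) again gives $h_1^TZ_t^\alpha h_1\le CK\nu$ and $\xi^TZ_t^\alpha\xi\le C\epsilon$. Hadamard's inequality yields

$$
\det Z_t^\alpha\le CK^2\epsilon(\mu_1+\epsilon).
$$

As in Section B.3, this contradicts (26) and the bound on $t$. The success probability is therefore at most $\frac12+o(1)$. ∎
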